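\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amsfonts,booktabs}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\PP{{\mathbb P}}

\begin{document}

\title[A short proof of the scan statistic approximation]{A Short Proof of the Approximation for 1-dependent Maxima and Three-dimensional Discrete Scan Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $q_m$ be the probability that the first $m$ terms of a stationary 1-dependent sequence do not exceed a given level. We prove by a short induction that Haiman's approximation of $q_m$ in terms of $q_1$ and $q_2$ has error at most $(m+3)(1-q_1)^2$, at every level. This implies the Haiman--Am\u arioarei theorem on which the approximation of the three-dimensional discrete scan statistic rests, and removes both its cubic error terms and its condition $q_1\geq0.9$. We deduce error bounds for the scan statistic of an i.i.d.\ field, using a positive part in the approximation formula.
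\end{abstract}

\maketitle

\section{Introduction}\label{sec1}
\noindent
Fix integers $m_j\geq2$ and $T_j\geq m_j$, $j\in\{1,2,3\}$, and let $X_{ijk}$, $i,j,k\geq1$, be independent and identically distributed random variables. The window sums and the three-dimensional discrete scan statistic are
\[
Y_{i_1i_2i_3}=\sum_{i=i_1}^{i_1+m_1-1}\ \sum_{j=i_2}^{i_2+m_2-1}\ \sum_{k=i_3}^{i_3+m_3-1}X_{ijk},
\qquad
S=\max_{\substack{1\leq i_j\leq T_j-m_j+1\\ j\in\{1,2,3\}}}Y_{i_1i_2i_3}.
\]
Large values of $S$ point to a cluster, and the distribution of $S$ gives the critical values of the corresponding test (see \citet{Glaz2001}).

\citet{AP2013}, extending the two-dimensional method of \citet{HP2006}, approximate this distribution by applying one theorem along each of the three axes. Call a sequence $(Z_k)_{k\geq1}$ \emph{1-dependent} if $\sigma(Z_1,\dots,Z_h)$ and $\sigma(Z_{h+2},Z_{h+3},\dots)$ are independent for every $h\geq1$. For a strictly stationary 1-dependent sequence, put
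\[
q_m=q_m(x)=\PP\left(\max(Z_1,\dots,Z_m)\leq x\right).
\]
The theorem in question, \citet[Theorem 2.1]{AP2013}, states that if $q_1\geq1-\alpha\geq0.9$, then
\begin{equation}\label{old}
\left|q_m-\frac{2q_1-q_2}{\left[1+q_1-q_2+2(q_1-q_2)^2\right]^m}\right|\leq mF(\alpha,m)(1-q_1)^2,
\end{equation}
where
\begin{equation}\label{F}
mF(\alpha,m)=m+3+\left[\Gamma(\alpha)+mK(\alpha)\right](1-q_1).
\end{equation}
Here $K(\alpha)$ and $\Gamma(\alpha)$ are explicit positive constants; for instance $K(0.1)\approx38.6$ and $\Gamma(0.1)\approx480.7$. Only their sign will matter below.

The approximation is due to \citet[Theorem 4]{Haiman1999}, for $q_1\geq0.975$, and the form \eqref{old} to \citet[Theorem 2.6]{Amarioarei2012}. The latter proof follows Haiman's, and we know of no other route in the literature. It expresses the generating function of $(q_m)$ through the reciprocal of an alternating series of run probabilities (on this identity see also \citet{PitmanYou2021}). It then locates a zero of that series up to third order, factors the zero out, and estimates the coefficients of the reciprocal of the remaining factor.

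We prove \eqref{old} with $K$ and $\Gamma$ replaced by zero, and with no condition on $q_1$. The proof uses independence twice, a union bound, and an induction on $m$. Its starting point is classical. Counting the entrances $\{Z_{k-1}\leq x<Z_k\}$ in place of the exceedances is the declumping idea of \citet{Newell1964} and \citet{OBrien1987}. Bounding $q_m$ through its predecessors is the method of recurrent inequalities of \citet[Section 1.3]{Novak2012}, and splitting an event at a discarded index also underlies Eq.(4.31) of \citet{Amarioarei2012}. What we add is the one-step estimate \eqref{step} for Haiman's formula, and the observation that the geometric decay of that formula absorbs all the cubic terms.

Section~\ref{sec2} contains the proof and the resulting bounds for the scan statistic. Section~\ref{sec3} compares the old and the new error bound numerically, and Section~\ref{sec4} concludes.

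\section{Methodology}\label{sec2}

\begin{theorem}\label{T1}
Let $(Z_k)_{k\geq1}$ be strictly stationary and 1-dependent. For every real $x$ and every $m\geq1$,
\begin{equation}\label{new}
\left|q_m-\frac{2q_1-q_2}{\left[1+q_1-q_2+2(q_1-q_2)^2\right]^m}\right|\leq(m+3)(1-q_1)^2.
\end{equation}
In particular, by Eq.\eqref{F}, the inequality \eqref{old} holds.
\end{theorem}

\begin{proof}
Put $p=1-q_1$, $d=q_1-q_2$ and $\lambda=1+d+2d^2$. Since $d=\PP(Z_1\leq x<Z_2)$, we have $0\leq d\leq\min(p,1-p)\leq1/2$. Let $A_k=\{Z_k>x\}$ and $B_k=A_1^c\cap\dots\cap A_k^c$. For $k\leq0$ let $B_k$ be the sure event and $q_k=1$. The differences
\[
\Delta_k=q_{k-1}-q_k=\PP(B_{k-1}\setminus B_k)
\]
all lie in $[0,p]$.

\smallskip\noindent
\emph{Step 1: a recursion.} Let $m\geq2$. The event $A_{m-1}^c\cap A_m$ has probability $d$ and is independent of $B_{m-3}$. Splitting their intersection according to whether $B_{m-2}$ occurs gives
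\[
d\,q_{m-3}=\Delta_m+e_m,\qquad e_m=\PP\left((B_{m-3}\setminus B_{m-2})\cap A_{m-1}^c\cap A_m\right).
\]
As $A_m$ is independent of $B_{m-3}\setminus B_{m-2}$, we have $0\leq e_m\leq p\Delta_{m-2}$. Substituting $q_{m-3}=q_{m-1}+\Delta_{m-1}+\Delta_{m-2}$, we get
\begin{equation}\label{rec}
q_m-(1-d)q_{m-1}=e_m-d\Delta_{m-2}-d\Delta_{m-1}\in\left[-2dp,\ p(p-d)\right].
\end{equation}

\smallskip\noindent
\emph{Step 2: replacing $1-d$ by $1/\lambda$.} We have $1/\lambda=1-d-c$, where
\[
c=\frac{d^2(1-2d)}{\lambda}=d^2-\frac{d^3(3+2d)}{\lambda}.
\]
Thus $0\leq c\leq d^2$ and $c\geq d^2-3d^3$. The union bound $q_{m-1}\geq1-(m-1)p$ now gives
\[
d^2\ \geq\ c\,q_{m-1}\ \geq\ d^2-3d^3-(m-1)pd^2\ \geq\ d^2-(m+2)dp^2.
\]
Add this to Eq.\eqref{rec}. Since $p(p-d)+d^2\leq p^2$ and $d^2-2dp\geq-p^2$, we obtain
\begin{equation}\label{step}
\left|q_m-\frac{q_{m-1}}{\lambda}\right|\leq p^2+(m+2)dp^2,\qquad m\geq2.
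\end{equation}

\smallskip\noindent
\emph{Step 3: induction.} Let $w_m=q_m-(q_1+d)\lambda^{-m}$, the difference in Eq.\eqref{new}. First, $|w_1|=d\,|2dq_1-p|/\lambda\leq p^2$. Next, let $m\geq2$ and suppose that $|w_{m-1}|\leq(m+2)p^2$. We have
\[
w_m=\frac{w_{m-1}}{\lambda}+\left(q_m-\frac{q_{m-1}}{\lambda}\right),
\]
so Eq.\eqref{step} and $1/\lambda\leq1-d$ yield
\[
|w_m|\leq(1-d)(m+2)p^2+p^2+(m+2)dp^2=(m+3)p^2.\qedhere
\]
\end{proof}

\begin{remark}\label{sharp}
The factor $m+3$ cannot be replaced by a number smaller than $m-3$. Take $x=0$ and $Z_k=U_kU_{k+1}$, with $U_k$ i.i.d.\ Bernoulli variables of parameter $\theta$. Then $p=\theta^2$ and $d=\theta^2(1-\theta)$, and $e_k=0$ because $A_{k-2}\cap A_k\subset A_{k-1}$. As $\theta\to0$ we have $\lambda\to1$, $c\sim p^2$, $w_1\sim p^2$, and $\Delta_k\sim p$ for each $k\geq1$. By Eq.\eqref{rec}, $(q_k-q_{k-1}/\lambda)/p^2$ tends to $0$ for $k=2$ and to $-1$ for $k\geq3$. Hence $w_m/p^2\to3-m$ for each $m\geq2$.
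\end{remark}

We turn to the scan statistic, following the scheme of \citet{AP2013}. Fix a level $n$ and, for integers $L_1,L_2,L_3\geq2$, write
\[
Q(L_1,L_2,L_3)=\PP(S\leq n)\quad\text{when } T_j=L_j(m_j-1),\ j\in\{1,2,3\}.
\]
For $a,b\in[0,1]$ and an integer $L\geq2$, define
\begin{equation}\label{H}
H(a,b,L)=\frac{a+d}{(1+d+2d^2)^{L-1}},\qquad d=\max(a-b,0).
\end{equation}
For $b\leq a$ this is the expression in Eq.\eqref{new}, with $m=L-1$. The positive part ensures that $H$ always takes its values in $[0,1]$.

Fix two of the three arguments of $Q$, and write $Q(L)$ for the resulting function of the remaining one, say the $j$th. Cut the field along the $j$th axis into slabs of thickness $m_j-1$. Let $Z_k$ be the maximum of $Y_{i_1i_2i_3}$ over $(k-1)(m_j-1)<i_j\leq k(m_j-1)$, the other two indices running through their fixed ranges. Each of these windows lies in slabs $k$ and $k+1$, so $Z_k$ is a fixed function of those two slabs. The slabs are i.i.d., hence $(Z_k)$ is stationary and 1-dependent. Moreover $Q(L)=q_{L-1}(n)$. Theorem~\ref{T1} therefore gives, along any axis,
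\begin{equation}\label{axis}
\left|Q(L)-H(Q(2),Q(3),L)\right|\leq(L+2)\left(1-Q(2)\right)^2.
\end{equation}

\subsection{Propagation of errors}
To iterate Eq.\eqref{axis}, we need to control the effect of inexact values of $Q(2)$ and $Q(3)$. The next inequality is stated in \citet{AP2013} for $L\geq6$ and ordered arguments. Put $\kappa(L)=\max(L-2,4)$.

\begin{lemma}\label{lip}
For every integer $L\geq2$ and all $a,b,a',b'\in[0,1]$,
\[
|H(a,b,L)-H(a',b',L)|\leq\kappa(L)\left(|a-a'|+|b-b'|\right).
\]
\end{lemma}

\begin{proof}
The function $H$ is continuous, and equals $a$ when $b\geq a$. It is therefore enough to bound its partial derivatives by $\kappa=\kappa(L)$ for $b<a$. There, with $\lambda=1+d+2d^2$,
\[
\lambda^L\,\partial_bH=(L-1)(a+d)(1+4d)-\lambda,\qquad\partial_aH=\lambda^{1-L}-\partial_bH.
\]
Using $a\leq1$, then $5L-6\leq\kappa L$, and finally Bernoulli's inequality, we find
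\[
\lambda^L\,\partial_bH\leq L-2+(5L-6)d+(4L-6)d^2\leq\kappa(1+Ld+2Ld^2)\leq\kappa\lambda^L.
\]
Hence $-1\leq\partial_bH\leq\kappa$, and consequently $-\kappa\leq\partial_aH\leq2$.
\end{proof}

Combining the lemma with Eq.\eqref{axis}, we see that if $a,b\in[0,1]$ satisfy $|Q(2)-a|\leq u$ and $|Q(3)-b|\leq v$, then
\begin{equation}\label{prop}
\left|Q(L)-H(a,b,L)\right|\leq E_L(a,u,v),
\end{equation}
where
\[
E_L(a,u,v)=(L+2)\left(\min\{1,\,1-a+u\}\right)^2+\kappa(L)(u+v).
\]

\subsection{Computing the approximation and simulation errors}
The inputs of the approximation are the eight probabilities $Q_{rts}=Q(r,t,s)$, $r,t,s\in\{2,3\}$. Suppose that we are given numbers $\hat Q_{rts}\in[0,1]$ and $\beta_{rts}\geq0$ with
\begin{equation}\label{input}
|Q_{rts}-\hat Q_{rts}|\leq\beta_{rts}.
\end{equation}
Exact inputs correspond to $\beta_{rts}=0$. For simulated inputs, what follows holds on the event that all eight inequalities \eqref{input} are true. For $t,s\in\{2,3\}$ define
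\begin{align*}
\gamma_{ts}&=H(\hat Q_{2ts},\hat Q_{3ts},L_1), & \varepsilon_{ts}&=E_{L_1}(\hat Q_{2ts},\beta_{2ts},\beta_{3ts}),\\
\gamma_{s}&=H(\gamma_{2s},\gamma_{3s},L_2), & \varepsilon_{s}&=E_{L_2}(\gamma_{2s},\varepsilon_{2s},\varepsilon_{3s}),\\
\gamma&=H(\gamma_2,\gamma_3,L_3), & \varepsilon&=E_{L_3}(\gamma_2,\varepsilon_2,\varepsilon_3).
\end{align*}

\begin{theorem}\label{T2}
Let the field be i.i.d., let $T_j=L_j(m_j-1)$ with integers $L_j\geq2$, and assume Eq.\eqref{input}. Then, with $H$ as in Eq.\eqref{H},
\[
\left|\PP(S\leq n)-\gamma\right|\leq\varepsilon.
\]
\end{theorem}

\begin{proof}
Apply Eq.\eqref{prop} along the first, second and third axes in turn. This gives $|Q(L_1,t,s)-\gamma_{ts}|\leq\varepsilon_{ts}$, then $|Q(L_1,L_2,s)-\gamma_s|\leq\varepsilon_s$, and finally $|Q(L_1,L_2,L_3)-\gamma|\leq\varepsilon$.
\end{proof}

To compare with \citet{AP2013}, put $\kappa_j=\kappa(L_j)$ and
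\begin{gather*}
u_{2ts}=\min\{1,\,1-\hat Q_{2ts}+\beta_{2ts}\},\\
\delta_{2s}=\min\{1,\,1-\gamma_{2s}+\varepsilon_{2s}\},\qquad
\delta_2=\min\{1,\,1-\gamma_2+\varepsilon_2\}.
\end{gather*}
Expanding the definition of $\varepsilon$ gives
\begin{align}\label{expanded}
\varepsilon={}&(L_3+2)\delta_2^2+\kappa_3(L_2+2)\left(\delta_{22}^2+\delta_{23}^2\right)\nonumber\\
&+\kappa_3\kappa_2(L_1+2)\sum_{t,s}u_{2ts}^2+\kappa_3\kappa_2\kappa_1\sum_{r,t,s}\beta_{rts}.
\end{align}

\begin{remark}\label{compare}
The error bounds of \citet{AP2013} are derived from their version of Lemma~\ref{lip}, which requires $L_j\geq6$ and $b\leq a$ in each evaluation of $H(a,b,L_j)$. They use these conditions without verifying them. Under these conditions $\gamma$ is exactly their approximation and $\kappa_j=L_j-2$. Their bounds then arise from Eq.\eqref{expanded} and the definitions preceding it by three changes:
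\begin{itemize}
\item each $L_j+2$ becomes $(L_j-1)F(\alpha,L_j-1)$, for the appropriate $\alpha$;
\item the minima with $1$ are dropped;
\item inside $\delta_2$, the term $\delta_{22}^2$ becomes $\delta_{22}$.
\end{itemize}
The result is at least $\varepsilon$, by Eq.\eqref{F} and because our $\delta_{22}$ is at most $1$. Thus $\varepsilon$ is at most their approximation error $E_{app}$ for exact inputs, and at most their simulation error $E_{sim}=E_{sf}+E_{sapp}$ for simulated inputs. If $b>a$ in some evaluation, Theorem~\ref{T2} still applies, but we make no claim about the formula without the positive part.
\end{remark}

\begin{remark}
If the $T_j$ are not multiples of $m_j-1$, take $L_j=\lfloor T_j/(m_j-1)\rfloor$. Provided that $L_j\geq2$, monotonicity gives
\[
Q(L_1+1,L_2+1,L_3+1)\leq\PP(S\leq n)\leq Q(L_1,L_2,L_3),
\]
and Theorem~\ref{T2} applies to both ends.
\end{remark}

\section{Numerical values for the Bernoulli model}\label{sec3}
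\noindent
Exact values are available for one-dimensional scans of Bernoulli trials, so these can be used to compare Eq.\eqref{old} with Eq.\eqref{new}. All entries of Table~\ref{tab}, except those in the last column, are taken from \citet[Tables 3 and 4]{Amarioarei2012}. The gain is noticeable when $1-q_1$ is a few percent, and it disappears as $q_1\to1$.

\begin{table}[ht]
\centering
\caption{Error bounds for one-dimensional Bernoulli scans}
\label{tab}
\footnotesize
\begin{tabular}{cccccc}
\toprule
$n$ & $q_1$ & Approximation & Exact & Bound \eqref{old} & Bound \eqref{new}\\
\midrule
\multicolumn{6}{c}{window length $9$, success probability $0.05$, $m=9$}\\
$2$ & $0.97131$ & $0.82715$ & $0.82582$ & $0.01712$ & $0.00988$\\
$3$ & $0.99716$ & $0.98001$ & $0.98000$ & $0.00010$ & $0.00010$\\
\midrule
\multicolumn{6}{c}{window length $10$, success probability $0.0165$, $m=14$}\\
$1$ & $0.96860$ & $0.74617$ & $0.74353$ & $0.02927$ & $0.01676$\\
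$2$ & $0.99813$ & $0.98061$ & $0.98060$ & $0.00006$ & $0.00006$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec4}
\noindent
The error bound in Haiman's approximation for stationary 1-dependent maxima follows from the single recursion \eqref{rec}. The bound so obtained, $(m+3)(1-q_1)^2$, holds at all levels, and its coefficient of $m$ is the best possible. Three applications of it, together with a Lipschitz estimate, control both the approximation error and the simulation error for the three-dimensional scan statistic of an i.i.d.\ field.

\end{document}
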